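# A Sharp Bound on the Core Groups of Generic Latent-Variable Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive belief propagation represents each message on a latent junction tree through a *core group*: a set of observable variables whose posterior linearly determines the posterior of all the observables beyond a separator. We ask how large a core group has to be. For finite-state Bayesian and Markov networks on arbitrary graphs, with untied and generic tables, we prove that every inclusion-minimal core group has at most $r-1$ variables. Here $r$ is the rank of the observable distribution across the separator. The bound is attained by binary Bayesian networks of in-degree at most three and treewidth at most $w+2$, whose core groups have $2^w-1$ variables. As a consequence, a generic model on a binary junction tree with at most $k$ states per separator can be learned consistently from marginals of order $3(k-1)$. Genericity cannot be dropped. If it is replaced by nonsingular transitions on a binary junction tree, the sharp bound on the smallest core group is $2^{k-2}$.

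## 1 Introduction

Spectral methods learn a latent-variable model by letting observable variables stand in for hidden states (Hsu, Kakade, and Zhang 2009; Parikh et al. 2012). Predictive belief propagation (PBP), due to Wang and Gordon (2020), applies this idea to arbitrary graphs. At each separator of a junction tree it selects a core group of observables, passes predictions about that group, and fits the maps between predictions by regression.

The method depends on core groups being small. Its standard feature vector has length exponential in the size of the group, and its regressions use the joint distribution of several groups. The main text of Wang and Gordon guarantees only that the set of all observables beyond the separator qualifies.

For hidden Markov models and for mixtures of product distributions with $k$ hidden states, $k-1$ observables suffice. In both cases one adds a variable at a time, and the rank rises at every step until it is full. We show that this argument fails for Bayesian networks, even with generic parameters, and then prove that its conclusion holds anyway.

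Our contributions are as follows.

(1) For every graph and all generic untied tables, every inclusion-minimal core group has at most $r-1$ variables (Sections 2 and 3).

(2) We select core groups and instruments from the graph and state counts alone, in polynomially many arithmetic operations. For generic models on binary junction trees, this gives a consistent version of PBP with messages of length at most $k$ that uses marginals of order at most $3(k-1)$ (Section 4).

(3) For arbitrary positive parameters with nonsingular transitions on a binary junction tree, there is a core group of size at most $2^{k-2}$ (Section 5).

(4) The bounds $r-1$ and $2^{k-2}$ are both attained (Section 6). In particular, the standard PBP feature vector can be doubly exponential in the treewidth for almost all parameters.

We do not prove finite-sample bounds.

### 1.1 Related Work

The bound $k-1$ for stationary hidden Markov models is classical (Paz 1971), and a similar argument underlies predictive state representations (Littman, Sutton, and Singh 2001). Gordon and Schulman (2021) proved the corresponding bound for mixtures of product distributions. For generic models of these two kinds, logarithmically many observables suffice (Allman, Matias, and Rhodes 2009). For general junction trees, Parikh et al. (2012) assume that sets of observables with the required rank are available.

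The closest general technique is rank concentration after a generic shift (Agrawal, Saha, and Saxena 2013; Forbes, Ghosh, and Saxena 2018). It applies to families that are closed under multiplication by single-variable factors, and it can be used to derive our bound for Markov networks. Bayesian networks lack this closure, because reweighting a collider makes its parents dependent. The directed case is the new part of our main theorem. We know of no earlier bound on core groups, in terms of $r$ alone, for generic Bayesian networks on arbitrary graphs.

For Gaussian networks, generic ranks are given by trek separation (Sullivant, Talaska, and Draisma 2010). For tensor networks they can fall below the minimum cut (Cui et al. 2016). Our proof does not use a formula for the generic rank.

## 2 Formulation of the Core Group Problem

A *model* consists of finitely many variables $X_u$, each with a finite number of states that is at least two, a directed acyclic graph on them, and a finite set $E$ of additional factors. Factor $e$ has a scope $B_e$, which may be empty. The distribution is

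$$
\mathbb P(x)\ \propto\ \prod_u\theta_u(x_u\mid x_{\mathrm{pa}(u)})\prod_{e\in E}t_e(x_{B_e}).
$$

The conditional probability tables $\theta_u$ and the factor tables $t_e$ are positive and otherwise unrestricted. In particular, no two tables are tied. Taking $E=\emptyset$ gives a Bayesian network, and taking a graph without arcs gives a Markov network. Any subset of the variables may be observable.

For sets of variables $\alpha$ and $O$, possibly overlapping, let $\mathrm{rk}(\alpha,O)$ be the rank of the matrix $\mathbb P(X_\alpha=\cdot\,,X_O=\cdot)$. Up to normalization, the minors of these matrices are polynomials in the tables. We call the parameters *generic* if every such minor that is not identically zero is nonzero. This excludes a set of measure zero.

For a separator $S$ of a rooted junction tree, write $A_S$ for the observables assigned to its inside tree and $O_S$ for the remaining observables. These sets are conditionally independent given $X_S$. Hence $r_S=\mathrm{rk}(A_S,O_S)$ is at most the number of joint states of $S$.

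**Definition 1.** A set $\alpha\subseteq A$ is a **core group** for $(A,O)$ if $\mathrm{rk}(\alpha,O)=\mathrm{rk}(A,O)$. A core group for $S$ is a core group for $(A_S,O_S)$.

Equivalently, one linear map sends the posterior of $X_\alpha$ to the posterior of $X_A$, whatever the evidence on $X_O$. This is the property that the linear operators of PBP require.

Wang and Gordon describe core groups by the determination of posteriors, and then formalize this as independence of $X_{A\setminus\alpha}$ and $X_O$ given $X_\alpha$. That condition implies Definition 1, so our lower bounds apply to it. It is much stronger than PBP needs: in a generic naive Bayes model with a latent class, no proper subset satisfies it. Our upper bounds concern Definition 1.

**Theorem 1.** *Consider any model with generic parameters, and any sets of variables $A$ and $O$. Let $r=\mathrm{rk}(A,O)$. Every inclusion-minimal core group for $(A,O)$ has at most $r-1$ variables.*

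## 3 Bounding Core Groups with Block Systems

### 3.1 Preliminaries

**Moment Vectors.** Let $\mathbb F$ be the field of real rational functions in the table entries, subject only to the relations that each conditional distribution sums to one. Ranks at generic parameters equal ranks over $\mathbb F$. Fix $O$. For a set of factors $\omega\subseteq E$, define

$$
v_\omega=\sum_x \mathbf e_{x_O}\prod_u\theta_u(x_u\mid x_{\mathrm{pa}(u)})\prod_{e\in\omega}t_e(x_{B_e}), \tag{1}
$$

where $\mathbf e_{x_O}$ is the standard basis vector indexed by $x_O$. Every $v_\omega$ is nonzero. Spans of moment vectors are taken over $\mathbb F$.

**Dependence on a Table.** A subspace $W$ is *free of* a table if it has a basis in which no entry of that table occurs. Otherwise $W$ *depends on* the table. We use the following substitution principle:

> If $W$ is free of a table and $v\in W$ has polynomial entries, then substituting a numerical table for that table leaves $v$ in $W$.

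Indeed, $W$ is cut out by linear equations that do not involve the table. The substituted table may contain zeros.

### 3.2 Difficulty Facing the Conventional Argument

The conventional proof shows that if $\alpha$ is not a core group, then adding some single variable increases its rank. Appendix A.3 gives a Bayesian network with three inside observables $g_1,g_2,g_3$ whose generic ranks are as follows.

| $\alpha$ | $\{g_3\}$ | $\{g_1,g_3\}$ | $\{g_2,g_3\}$ | $\{g_1,g_2,g_3\}$ |
|---|---|---|---|---|
| $\mathrm{rk}(\alpha,O)$ | 7 | 7 | 7 | 8 |

Several variables can therefore be useful only together, as in a parity function, without any coincidence among the parameters.

### 3.3 The Central Idea

Suppose that several variables jointly add a single dimension to a space $W$. We charge one of them to the new dimension and the others to dimensions already in $W$.

To find these dimensions, we represent observations by factors and ask which tables $W$ depends on. If $W$ were free of a factor and of all the tables upstream of it, interventions could simulate that factor, and it would not be useful. So we can walk upstream from a useful factor until we meet a table on which $W$ depends. Clamping the variables along the way either lowers the dimension or produces a new useful factor in a smaller model. The next definition gives a structure that survives both outcomes.

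### 3.4 Definition of Block Systems

To *toggle* an element of a set is to add it if absent and remove it if present.

**Definition 2.** A **block system** consists of a set $F\subseteq E$ of *movable* factors, disjoint nonempty *blocks* $T_1,\dots,T_q\subseteq F$ with $q\ge0$, and nonempty families $\mathcal L_0,\dots,\mathcal L_q$ of subsets of $E$, called *levels*. A member of $\mathcal L_l$ is *low* if $l=0$ or if it does not contain $T_l$. The *space* of the system is

$$
W=\operatorname{span}\{v_\omega:\ \omega\text{ is a low member of some level}\}.
$$

We require two properties.

(i) $\mathcal L_0$ is closed under toggling any element of $F$. For $l\ge1$, $\mathcal L_l$ is closed under toggling any element of $F\setminus(T_1\cup\dots\cup T_{l-1})$.

(ii) For $l\geq1$, the level $\mathcal L_l$ contains a *witness*, that is, a member $\tau$ with $v_\tau\notin W$.

The **slack** of the system is $\dim W-\sum_l|T_l|$.

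A witness in $\mathcal L_l$ necessarily contains $T_l$.

**Definition 3.** A movable factor $a$ outside the blocks is **needed** if $W$ is not spanned by the vectors $v_\omega\in W$ for which $\omega$ belongs to some level and $a\notin\omega$.

In particular, such a factor is needed if $W$ depends on $t_a$.

### 3.5 Relationship between Blocks and Dimension

The first lemma is linear algebra. The second uses the graph and the genericity of the tables. They are proved in Appendices A.1 and A.2.

**Lemma 1.** *Suppose a block system with space $W$ has $m$ needed factors. Then the same model has a block system with space $W'\subseteq W$ whose slack is smaller by at least $m$. If $W'=W$, the two systems have the same number of blocks.*

**Lemma 2.** *Every block system has slack at least $1$.*

**Proof of Theorem 1.** Let $\alpha$ be an inclusion-minimal core group, and let $\gamma$ be the original set of factors. For each $i\in\alpha$, introduce as many new factors with scope $\{i\}$ as $X_i$ has states. Over the enlarged field, these form a basis of the functions of $X_i$. Hence the vectors $v_{\gamma\cup\delta}$, where $\delta$ ranges over sets of new factors, span a space $W$ of dimension $\mathrm{rk}(\alpha,O)=r$.

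Choose an inclusion-minimal set $F$ of new factors such that $\{v_{\gamma\cup\delta}:\delta\subseteq F\}$ still spans $W$. The single level $\mathcal L_0=\{\gamma\cup\delta:\delta\subseteq F\}$ defines a block system with no blocks and slack $r$. By minimality, every element of $F$ is needed. Lemmas 1 and 2 give $r-|F|\ge1$.

Let $\alpha'\subseteq\alpha$ be the set of variables on which the factors in $F$ act. Products of these factors are functions of $X_{\alpha'}$, so $\mathrm{rk}(\alpha',O)\ge r$. Thus $\alpha'=\alpha$, and $|\alpha|\le|F|\le r-1$. ∎

## 4 Main Algorithm

We take the junction tree to be *binary*: each non-leaf clique has two children, and each observable is assigned to its own leaf. This can be arranged by duplicating cliques and adding leaves. Let $k\ge2$ bound the number of joint states of a separator in the resulting tree. We also place an empty separator above the root.

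Steps 1–3 below select the features without using data. Step 4 and the inference algorithm are the two-stage regression (Hefny, Downey, and Gordon 2015) and the upward pass of PBP, applied to those features.

### 4.1 The Learning Algorithm

**Step 1. Reference Parameters.** Draw positive tables at random from any density. Steps 2 and 3 use these tables.

**Step 2. Backward Elimination.** For each separator $S$, start from $\alpha(S)=A_S$. Visit its variables in any order, and delete each one whose deletion preserves $\mathrm{rk}(\alpha(S),S)$. Obtain an instrument set $\beta(S)$ from $O_S$ in the same way.

**Step 3. Feature Selection.** Choose a vector $\phi^S$ of $r_S$ indicators of assignments to $\alpha(S)$, and a vector $\eta^S$ of $r_S$ indicators of assignments to $\beta(S)$, such that $\mathbb E[\phi^S(\eta^S)^\top]$ is invertible. Above the root, $\phi^S=\eta^S=1$.

**Step 4. Regression.** If $S$ has child separators $S_1,S_2$, put $\xi^S=\phi^{S_1}\otimes\phi^{S_2}$. If $S$ lies above a leaf, let $\xi^S$ be the one-hot vector of its observable, or $1$ if it has none. From the training data, compute

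$$
\mathcal W^S=\widehat{\mathbb E}\big[\xi^S(\eta^S)^\top\big]\ \widehat{\mathbb E}\big[\phi^S(\eta^S)^\top\big]^{-1}.
$$

### 4.2 The Inference Algorithm

**Step 1. Leaf Messages.** At a leaf, let $\zeta$ be the row vector indicating which values agree with the evidence. Send $m_S=\zeta\,\mathcal W^S$.

**Step 2. Message Passing.** At every other clique, send $m_S=(m_{S_1}\otimes m_{S_2})\,\mathcal W^S$.

**Step 3. Query Result.** The scalar message above the root estimates the probability of the evidence. A posterior probability is estimated by a ratio of two such scalars.

**Theorem 2.** *Steps 1–3 of the learning algorithm use a number of exact arithmetic operations that is polynomial in the number of cliques and the size of the largest clique table. With probability one over Step 1, the following hold for every generic true parameter.*

*(a) Every $\alpha(S)$ is a core group, and $|\alpha(S)|,|\beta(S)|\le k-1$.*

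*(b) With i.i.d. training data, every estimated posterior converges almost surely to the true posterior.*

*(c) Only marginals of at most $3(k-1)$ observables are used. Any other parameter value of the model with the same marginals has the same observable distribution.*

The proof is in Appendix A.4.

## 5 Extending to Non-Generic Parameters

Tied parameters may lie in the exceptional set of Theorem 1. A common assumption in spectral learning is that transitions are nonsingular. We call a binary junction tree *nonsingular below $S$* if the map

$$
f\longmapsto\mathbb E[f(X_{S''})\mid X_{S'}]
$$

is injective for every separator $S'$ at or below $S$ and every child separator $S''$ of $S'$. This places no condition on the emission tables within the leaf cliques.

**Theorem 3.** *Suppose that a binary junction tree with positive parameters is nonsingular below $S$, and that $S$ has $k\ge2$ states. Then $S$ has a core group of size at most $2^{k-2}$.*

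The proof is in Appendix A.5. Its doubling argument parallels the bound on the length of unital non-associative algebras by Guterman and Kudryavtsev (2020).

## 6 Examples

### 6.1 A Chain of Colliders

Fix $k\ge2$ and put $m=k-1$. Let $H_0,\dots,H_{2m}$ be independent latent variables with $k$ states. For $1\le i\le 2m$, let $X_i$ be an observable bit with parents $H_{i-1}$ and $H_i$. This is a two-block factor, a standard example of a one-dependent process (Aaronson et al. 1989). The separator $S=H_m$ splits $X_1,\dots,X_m$ from $X_{m+1},\dots,X_{2m}$.

For $k=2^w$ there is a version in which every variable is binary. Let $H_i$ consist of $w$ root bits $H_{i,l}$. Introduce bits $G_{i,l}$ for $1\le l\le w$, with parents $H_{i-1,l}$, $H_{i,l}$ and, if $l>1$, $G_{i,l-1}$. Only $X_i=G_{i,w}$ is observable. In-degrees are at most three. The bags

$$
\{H_{i,1},\dots,H_{i,l},\ H_{i-1,l},\dots,H_{i-1,w},\ G_{i,l-1},\ G_{i,l}\},
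$$

with $G_{i,0}$ omitted, form a path decomposition of width at most $w+2$ that has $H_m$ as a separator.

**Theorem 4.** *In both versions, with generic parameters, $r_S=k$. Whichever side of $S$ is the inside, the only core group is the set of all $k-1$ observables on that side.*

**Proof.** Products of bits span the functions of the bits. The expectation of a product factors over its maximal runs of consecutive indices, since different runs have disjoint ancestors. Consequently, in its pairing with the left side, any product of right-side bits is a scalar multiple of its initial run $X_{m+1}\cdots X_{m+b}$, where $0\le b\le m$. So $r_S\le k$. A proper subset of the right side cannot supply the run of length $m$, and has rank at most $k-1$. The same holds for the left side.

It remains to exhibit tables of rank $k$, since this shows that some $k\times k$ minor is not identically zero. Take the $H_i$ uniform and

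$$
\mathbb P(X_i=1\mid H)=\mathbf 1[H_{i-1}=H_i]\,y(H_i),
$$

where $y$ takes $k$ distinct values in $(0,1]$. In the binary version, this is achieved by setting $G_{i,l}=1$ with probability

$$
G_{i,l-1}\,\mathbf 1[H_{i-1,l}=H_{i,l}]\,2^{-2^{l-1}H_{i,l}},\qquad G_{i,0}:=1.
$$

The left run of length $a$ and the right run of length $b$ then have product moment $k^{-1}\sum_h(y(h)/k)^{a+b}$. For $0\le a,b\le k-1$, these numbers form a multiple of the Gram matrix of an invertible Vandermonde matrix. ∎

Thus Theorem 1 is sharp for every $r\ge2$. In the binary version, the outer product of the core group's indicator vectors has $2^{2^w-1}$ entries. Section 4 replaces it by $2^w$ entries.

Binary Markov networks behave differently, by a standard routing argument (compare Cui et al. 2016). Let $c\le|S|$ be the maximum number of vertex-disjoint paths from $A_S$ to $O_S$. Menger's theorem gives $r_S\le2^c$, and factors that force equality along the paths attain this rank on the endpoints. Hence there is generically a core group of size at most $|S|$.

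The chain also shows that the order in Theorem 2(c) is optimal up to a factor of three. Keep only $X_1,\dots,X_k$ in the first version. The probabilities of the $k$ runs of ones ending at $X_k$ are linear forms in the vector $\mathbb P(X_k=1\mid H_{k-1}=\cdot)$. These forms are generically independent, by the proof above. We can therefore perturb the last table so that only the probability of the longest run changes. This changes the observable distribution while preserving all its marginals of order below $k$.

### 6.2 A Latent Tree with One Transition Matrix

**Theorem 5.** *For every $k\ge3$ there is a latent tree with $k$-state latent variables and positive tables, with the same invertible transition matrix on every latent edge, in which some separator has a unique core group, of size $2^{k-2}$.*

**Proof.** Identify functions on $\{1,\dots,k\}$ with vectors. Let $y(s)=s$, and let $e_i$ be the indicator of state $i$. Define a linear map $M_0$ by

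$$
1\mapsto1,\qquad y\mapsto e_1,\qquad y^2\mapsto y,\qquad e_i\mapsto e_{i+1}\quad(1\le i\le k-3).
$$

It sends a basis to a basis. Put $M=(1-\epsilon)\Pi+\epsilon M_0$, where every entry of $\Pi$ is $1/k$. For small $\epsilon>0$, $M$ is a positive stochastic matrix. It fixes constants and agrees with $\epsilon M_0$ modulo constants. Hence it is invertible, and $MU=M_0U$ for every subspace $U$ containing $1$.

Let $S$ be a uniform latent variable with two children, both generated through $M$. One child is the outside observable. The other is the root of a complete binary tree of height $k-2$ whose latent edges use $M$. The leaves are observable bits, equal to $1$ with probability $s/(k+1)$ when the parent is in state $s$.

For a node of height $j$, let $U_j$ be the space of conditional expectations of functions of its leaves, given its parent. Let $U_j'$ be the subspace spanned by functions that omit at least one leaf. Writing $UV$ for the span of pointwise products, we have

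$$
U_{j+1}=M(U_jU_j),\qquad U'_{j+1}=M(U'_jU_j).
$$

Let $D_j=\operatorname{span}(1,e_1,\dots,e_j)$. We claim that $U'_j=D_j$ and $U_j=D_j+\mathbb Ry$ for $0\le j\le k-2$. This holds at $j=0$. If it holds at $j\le k-3$, then

$$
U'_jU_j=D_j+\mathbb Ry,\qquad U_jU_j=D_j+\mathbb Ry+\mathbb Ry^2,
$$

and applying $M_0$ proves it at $j+1$.

At $j=k-2$ we obtain $\dim U_j=k$ and $\dim U_j'=k-1$. The outside table is invertible, so the set of all leaves has rank $k$ and every proper subset has rank at most $k-1$. ∎

Without nonsingularity there is no bound, even for $k=3$. Use $1\mapsto1$, $y\mapsto0$, $y^2\mapsto y$ on the latent edges and keep an invertible outside table. Then $U_j=\operatorname{span}(1,y)$ and $U_j'=\operatorname{span}(1)$ at every height. Such hiding by singular chains is known from tree reconstruction (Mossel 2001; Koehler and Mossel 2022).

## 7 Conclusion

For generic untied parameters, an inclusion-minimal core group has at most $r-1$ variables on every graph, and Bayesian networks attain this bound. On binary junction trees with nonsingular transitions, the sharp bound on the smallest core group is $2^{k-2}$. With neither assumption there is no bound. These results concern exact rank. It remains open whether small core groups in arbitrary Bayesian networks can also be chosen well conditioned, as finite-sample guarantees would require.

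## Appendix

### A.1 Proof of Lemma 1

Let $I$ be a set of needed factors and pick $a\in I$. We give a step that removes elements from $I$, lowers the slack by at least the number removed, and leaves the remaining elements needed. The step either shrinks the space strictly or preserves both the space and the number of blocks. Repeating it proves the lemma.

**Case 1: some level $l\ge1$ has no witness avoiding $a$.** Add $a$ to $T_l$ and keep all the levels. Property (i) still holds. The members that become low avoid $a$, so they are not witnesses, and their vectors already lie in $W$. Thus $W$ and the witnesses are unchanged. The slack falls by one, and the other elements of $I$ remain needed.

**Case 2: every level $l\ge1$ has a witness avoiding $a$.** For $b\in I$, let $W_b$ be the span of the vectors of the low members that avoid $b$. Since $b$ is needed, $W_b\ne W$. Choose an inclusion-maximal $J\subseteq I\setminus\{a\}$ such that

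$$
W^*=W_a+\sum_{b\in J}W_b\ \neq\ W.
$$

Remove $a$ from $F$, and delete from every level the members containing $a$. If $J\neq\emptyset$, append $J$ as a new last block. Its level consists of all formerly low members that contain $a$.

Toggling a movable factor outside the old blocks takes low members to low members, so (i) holds. The low members of the new system span exactly $W^*$. Each old level $l\geq1$ retains a witness. Since $W^*\ne W$, some formerly low member has its vector outside $W^*$. That member contains $a$, so it is a witness for the new level, if there is one.

The total block size has risen by $|J|$, and the dimension has fallen by at least one. So the slack has fallen by at least $|J|+1$. Remove $J\cup\{a\}$ from $I$.

For any remaining $b$, maximality of $J$ gives $W=W^*+W_b$. If $W^*$ were spanned by vectors of members avoiding $b$, then so would $W$ be, because every new member is also an old member. Hence $b$ is still needed. ∎

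### A.2 Proof of Lemma 2

We use lexicographic induction on the triple

$$
(\text{number of variables of the model},\ \dim W,\ q).
$$

If $q=0$, the slack is $\dim W\ge1$. Assume $q\ge1$, and write $T=T_q$.

For $T^*\subseteq T$, *shrinking to $T^*$* means replacing the last block by $T^*$. If $T^*$ is empty, we discard the last block and its level. The result is a block system whose space $W(T^*)$ is contained in $W$.

**Case 1: $W$ depends on $t_j$ for every $j\in T$.** If $W(\emptyset)=W$, take $T^*=\emptyset$. Otherwise take $T^*\subseteq T$ inclusion-maximal with $W(T^*)\ne W$. In either situation, every $j\in T\setminus T^*$ satisfies

$$
W=W(T^*\cup\{j\})=W(T^*)+\operatorname{span}\{v_\omega:\omega\in\mathcal L_q,\ j\notin\omega\}.
$$

The last summand is free of $t_j$, so $W(T^*)$ depends on $t_j$. Thus every element of $T\setminus T^*$ is needed in the shrunken system.

Shrinking raises the slack by at most $|T\setminus T^*|$, and Lemma 1 then lowers it by at least that amount. The resulting system has a smaller space than $W$, or it has space $W$ and $q-1$ blocks. By induction its slack is at least one, and hence so is the original slack.

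**Case 2: $W$ is free of $t_j$ for some $j\in T$.** Shrink to $T\setminus\{j\}$. Let $\mathcal D$ be the collection of low members of the shrunken system that avoid $j$. By (i), $j$ can be toggled in every level. It belongs to no block of the shrunken system, so

$$
v_{\omega\cup\{j\}}\in W\qquad(\omega\in\mathcal D). \tag{2}
$$

Here and below, $W$ is the space of the original system.

For a set of variables $B$ and an assignment $p$ to $B$, let $v_{\omega,p}$ be the sum (1) restricted to $x_B=p$. Call $B$ *good* if $v_{\omega,p}\in W$ for all $\omega\in\mathcal D$ and all $p$.

*Step 1: there is a good set $B\supseteq B_j$ containing a variable $u$ such that $W$ depends on $\theta_u$.*

Substituting indicator tables for $t_j$ in (2) shows that $B_j$ is good. Let $B\supseteq B_j$ be an inclusion-maximal good set.

Suppose that $u\in B$ and that $W$ is free of $\theta_u$. Fix $\omega\in\mathcal D$, an assignment $p$ to $B$, and an assignment $y$ to $\mathrm{pa}(u)$ consistent with $p$. Since $X_u$ has at least two states, there is a numerical table with $\theta_u(p_u\mid y')=\mathbf 1[y'=y]$. Substitute it into $v_{\omega,p}$, and multiply the result by the indeterminate $\theta_u(p_u\mid y)$. This gives $v_{\omega,(p,y)}\in W$. Hence $B\cup\mathrm{pa}(u)$ is good, and maximality gives $\mathrm{pa}(u)\subseteq B$.

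Now suppose that $W$ is free of $\theta_u$ for every $u\in B$. Then $B$ is closed under taking parents. Let $\tau$ be a witness in the original level $\mathcal L_q$. The member $\tau\setminus\{j\}$ is low in the original system, so $v_{\tau\setminus\{j\}}\in W$. Substitute, one at a time, the deterministic tables that set $X_u=p_u$ for $u\in B$. The resulting vector lies in $W$. Multiplying it by the scalar $\prod_{u\in B}\theta_u(p_u\mid p_{\mathrm{pa}(u)})$ gives $v_{\tau\setminus\{j\},p}$. Therefore

$$
v_\tau=\sum_p t_j(p_{B_j})\,v_{\tau\setminus\{j\},p}\in W,
$$

a contradiction. This proves the claim. Fix such $B$ and $u$, and put

$$
W_p=\operatorname{span}\{v_{\omega,p}:\omega\in\mathcal D\}\subseteq W.
$$

*Step 2: all assignments to $B$ behave alike.*

Given $p$ and $p'$, choose a relabeling $\pi$ of the states of each variable in $B$ such that $\pi p=p'$. Relabeling the table entries accordingly is an automorphism of $\mathbb F$. Apply it to the entries of a vector, and move coordinate $x_O$ to coordinate $(\pi x)_O$. This semilinear bijection sends the summand of $x$ in (1) to the summand of $\pi x$. So it fixes every $v_\omega$, preserves $W$, and sends $v_{\omega,p}$ to $v_{\omega,p'}$.

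In particular, $\dim W_p$ does not depend on $p$. Next let $\tau$ be a witness in any original level. Its vector is a linear combination of the vectors $v_{\tau\setminus\{j\},p}$, so one of them lies outside $W$. By symmetry,

$$
v_{\tau\setminus\{j\},p}\notin W\qquad\text{for every }p. \tag{3}
$$

*Step 3: clamping gives a block system in a smaller model.*

Fix $p$. Delete the factor $j$ and the variables in $B$, and restrict all the remaining tables to $x_B=p$. For each $b\in B$, introduce a factor $\hat b$ with scope $\mathrm{pa}(b)\setminus B$. Its table is $\theta_b(p_b\mid\cdot)$, restricted to $x_B=p$. These entries are algebraically independent, because they come from different conditional distributions, each on at least two states.

We obtain a model with fewer variables whose field is a subfield of $\mathbb F$. Extending scalars to $\mathbb F$ does not affect linear dependence. Replace $O$ by $O\setminus B$, and identify the new coordinates with the old coordinates consistent with $p$. With $\hat B=\{\hat b:b\in B\}$, the new moment vector of $\omega\cup\hat B$ is $v_{\omega,p}$.

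In this model, take $F\setminus\{j\}$ as the movable set and keep the blocks of the shrunken system. Replace each of its levels $\mathcal L_l$ by

$$
\{\omega\cup\hat B:\ \omega\in\mathcal L_l,\ j\notin\omega\}.
$$

Property (i) is inherited, the space is $W_p$, and (3) supplies the witnesses. The total block size is one less than in the original system. If $W_p\ne W$, the slack has not increased, and induction finishes the proof.

*Step 4: the case $W_p=W$.*

By Step 2, $W_{p'}=W$ for every $p'$. Choose $p'$ with $p'_u\ne p_u$. The invertible affine substitution

$$
\theta_u(c\mid y)\ \longmapsto\ \tfrac12\,\theta_u(c\mid y)+\tfrac12\,\mathbf 1[c=p_u]
$$

preserves normalization, so it defines an automorphism $\sigma$ of $\mathbb F$. It multiplies each $v_{\omega,p'}$ by $\frac12$. Hence $\sigma(W)=W$, and

$$
2\sigma(v_{\omega,p})-v_{\omega,p}\in W\qquad(\omega\in\mathcal D).
$$

This vector is obtained from $v_{\omega,p}$ by replacing $\theta_u(p_u\mid\cdot)$ with $1$. It is therefore the clamped moment vector with the factor $\hat u$ omitted.

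Make $\hat u$ movable, and close every clamped level under toggling it. By the last display the space is still $W$, so the witnesses remain valid. The slack of this system is one more than the original slack.

Clamped moment vectors that avoid $\hat u$ do not involve $\theta_u$, whereas $W$ depends on $\theta_u$. Thus $\hat u$ is needed. Lemma 1 gives a block system in the clamped model whose slack is at most the original slack. That model has fewer variables, so induction finishes the proof. ∎

### A.3 A Network in Which Forward Selection Stalls

Write $\mathcal F(Z)$ for the real functions of a set of variables $Z$. The outside variables are three root bits $s_1,s_2,z$.

A *gate* with input $Z$ consists of four new variables:

- a latent root $y$ with $N$ states, where $N$ exceeds the number of joint states of $Z$;
- a latent bit $c$ with parents $Z$ and $y$;
- a latent bit $d$ with parents $z$ and $c$;
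- an observable $g$ with $2N$ states and parents $d$ and $y$.

The following statements hold for almost all tables, which suffices to compute generic ranks. The table of $g$ is invertible, so functions of $g$ yield the same conditional expectations given $(Z,z)$ as functions of $(d,y)$. Moreover,

$$
\mathbb P(d=1\mid Z,z,y)=h(z)+t(z)\,\mathbb P(c=1\mid Z,y),
$$

where $h$ is nonconstant and $t$ is nowhere zero. As $y$ varies, the functions $\mathbb P(c=1\mid Z,y)$ affinely span $\mathcal F(Z)$. Hence the conditional expectations of functions of $g$, given $(Z,z)$, form the space $\mathcal F(z)+t\,\mathcal F(Z)$.

Let $g_1,g_2,g_3$ be the outputs of gates with inputs $s_1$, $s_2$ and $(g_1,g_2)$, respectively, and let $t_1,t_2,t_3$ be their functions $t$. For $\alpha\subseteq\{1,2,3\}$, let $V_\alpha$ be the space of conditional expectations of functions of $(g_i)_{i\in\alpha}$ given $(s_1,s_2,z)$. Its dimension is the corresponding rank.

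For $i=1,2$ we have $V_i=\mathcal F(z)+\mathbb R\,t_is_i$. Put $L=\mathcal F(z,s_1)+\mathcal F(z,s_2)$, which has dimension six. Then $V_{12}=V_1V_2=L+\mathbb R\,t_1t_2s_1s_2$, and

$$
\begin{aligned}
V_3&=\mathcal F(z)+t_3V_{12}=L+\mathbb R\,t_1t_2t_3s_1s_2,\\
V_{i3}&=\mathcal F(z)V_i+t_3V_{12}=V_3\qquad(i=1,2),\\
V_{123}&=\mathcal F(z)V_{12}=\mathcal F(s_1,s_2,z).
\end{aligned}
$$

These give the ranks in Section 3.2.

### A.4 Proof of Theorem 2

Let $V_S(\alpha)$ be the space of functions $\mathbb E[g(X_\alpha)\mid X_S]$. Its dimension is $\mathrm{rk}(\alpha,S)$. If $S$ has child separators $S_1,S_2$ and $\alpha\subseteq A_S$, conditional independence gives

$$
V_S(\alpha)=\operatorname{span}\big\{\mathbb E[f_1(X_{S_1})f_2(X_{S_2})\mid X_S]:\ f_i\in V_{S_i}(\alpha\cap A_{S_i})\big\}. \tag{4}
$$

Starting at the leaves, we can thus compute a basis of $V_S(\alpha)$ that consists of conditional probabilities of assignments to $\alpha$. At each clique we form at most $k^2$ products and keep at most $k$ of them. The same recursion, directed toward $S$, handles subsets of $O_S$. So Step 2 takes polynomially many operations.

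The reference parameters are generic with probability one. Rank is monotone under inclusion, so a variable that cannot be deleted at one point in Step 2 cannot be deleted later. Hence $\alpha(S)$ is an inclusion-minimal core group for $(A_S,S)$, and Theorem 1 gives $|\alpha(S)|\le k-1$. The same applies to $\beta(S)$.

The rank $r_S$ is the rank of the pairing $\mathbb E[ff']$ on $V_S(A_S)\times V_S(O_S)$. The bases just computed therefore give a cross-moment matrix of rank $r_S$, and Step 3 selects an invertible submatrix of that size. Its determinant is not identically zero, so $C^S=\mathbb E[\phi^S(\eta^S)^\top]$ is invertible at every generic parameter. This proves (a) and the operation count.

Since $C^S$ is invertible and has size $r_S$, every inside function $g$ and outside function $h$ satisfy

$$
\mathbb E[gh]=\mathbb E[g(\eta^S)^\top]\,(C^S)^{-1}\,\mathbb E[\phi^Sh].
$$

With population moments, it follows that $\mathbb E[\xi^Sh]=\mathcal W^S\,\mathbb E[\phi^Sh]$.

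Let $\chi_S$ be the indicator of the evidence on $A_S$. We claim that $\mathbb E[\chi_Sh]=m_S\,\mathbb E[\phi^Sh]$ for every outside function $h$. At a leaf this holds because $\chi_S=\zeta\xi^S$. At any other clique, apply the claim to each child in turn:

$$
\mathbb E[\chi_{S_1}\chi_{S_2}h]=(m_{S_1}\otimes m_{S_2})\,\mathbb E[\xi^Sh]=m_S\,\mathbb E[\phi^Sh].
$$

Above the root, this says that the final message is the probability of the evidence. Empirical moments converge almost surely, matrix inversion is continuous at $C^S$, and all evidence has positive probability. This proves (b).

Each moment involves only $\beta(S)$ together with either $\alpha(S)$, or $\alpha(S_1)\cup\alpha(S_2)$, or a single observable. So it involves at most $3(k-1)$ variables. Consider another parameter value with the same marginals. It has the same matrices $C^S$ and $\mathcal W^S$, and its ranks cannot exceed the generic ranks $r_S$. The preceding calculation therefore applies to it and returns the same probabilities. This proves (c). ∎

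### A.5 Proof of Theorem 3

Let $d=\dim V_S(A_S)\le k$. We show by induction from the leaves that some $\alpha\subseteq A_S$ satisfies

$$
V_S(\alpha)=V_S(A_S),\qquad|\alpha|\le\lfloor2^{d-2}\rfloor.
$$

Such a set is a core group, because the inside and outside observables are independent given $X_S$.

If $d=1$, take $\alpha=\emptyset$. If $d\ge2$ and $S$ lies above a leaf, take the observable of that leaf.

Otherwise let $\alpha_1,\alpha_2$ be the sets obtained for the child separators, whose spaces have dimensions $d_1,d_2$. By (4) and nonsingularity, conditional expectation embeds each child space in $V_S(A_S)$, so $d_i\le d$. If $d_i=d$ for some $i$, that embedding is onto and we take $\alpha=\alpha_i$. If both dimensions are smaller than $d$, then (4) shows that $\alpha=\alpha_1\cup\alpha_2$ works, and

$$
|\alpha|\le2\lfloor2^{d-3}\rfloor\le\lfloor2^{d-2}\rfloor. \qquad ∎
$$
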